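# A Short Proof of the Validity of Particle MCMC for Multiple Change-point Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Particle Markov chain Monte Carlo methods allow Bayesian inference in multiple change-point models at a cost per iteration linear in the length of the data. Whiteley, Andrieu and Doucet stated validity theorems for a marginal Metropolis–Hastings sampler and a Gibbs sampler of this kind. We give a short proof of both, by treating the particle filter as an exact filter for a randomly reweighted model. As in the original, the posterior is proper, the allowed transitions and predictive likelihoods are positive, and convergence of the first sampler requires its ideal counterpart to be irreducible and aperiodic. The Gibbs sampler needs no such assumption and is uniformly ergodic for any number of particles. The original extended target and conditional filter are off by one time index at each change-point. We correct this and show by example that a correction is necessary.

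## 1 Introduction

A multiple change-point model divides a series of $T$ observations into homogeneous segments. For a fixed parameter, the posterior over segmentations can be sampled exactly at a cost of order $T^2$. The sequential Monte Carlo (SMC) method of Fearnhead and Liu [2007], which builds on Fearnhead and Clifford [2003], gives an approximation at a cost of order $NT$ by retaining $N$ support points. Whiteley et al. [2011], henceforth WAD, used it to construct a particle marginal Metropolis–Hastings (PMMH) sampler and a particle Gibbs (PG) sampler. Their Theorems 1 and 2 assert that both target the exact posterior and converge to it.

The proofs in WAD follow the extended target method of Andrieu et al. [2010], Whiteley [2010] and Whiteley et al. [2010]. They expand the posterior and the weights segment by segment, with case distinctions, and then compare the expansions. Convergence is deduced from the pseudo-marginal theory of Andrieu and Roberts [2009] and from a comparison with the ideal Gibbs sampler. General treatments of conditional SMC have since been given by Chopin and Singh [2015], Del Moral et al. [2016] and Finke [2015]. The closest is that of Finke et al. [2026], which covers Fearnhead–Clifford resampling and backward sampling. It works with ancestor indices and auxiliary index distributions, and concerns unbiasedness and invariance rather than convergence.

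The proof given here needs neither segment expansions nor particle indices. It has three steps.

1. Resampling multiplies each transition of the model by a random factor, and the filter is exact for the reweighted model. One telescoping product then identifies both samplers.
2. In the PG sampler the segmentations form a finite Markov chain, which can always jump to the segmentation with a change at every time. Doeblin's argument gives convergence.
3. The PMMH chain can imitate every move of the ideal chain while staying on states that do not underestimate the likelihood. It therefore inherits irreducibility and aperiodicity.

The extended target and survival indicators are due to WAD, and the identity in step 1 is an instance of the duality used in the general treatments above. Exact forward–backward computation in a randomly generated finite model appears in Neal [2003], Del Moral et al. [2010] and Finke et al. [2016]. Step 3 adapts the proof of Theorem 1 of Andrieu and Roberts [2009], without its hypothesis that every state has positive rejection probability. The only result we import is the standard convergence theorem for Markov chains, used in step 3.

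The statements in WAD need one correction. Their target and conditional filter require a support point to survive one step longer than their backward sampler does. As printed, Theorem 1(1) and Theorem 2 are false. We shorten the requirement by one step, which leaves the PMMH algorithm unchanged. Under the standing assumptions of WAD we then prove all four assertions, and the PG assertions hold without their conditions (A2) and $N\ge2$.

Sections 2–4 describe the model and algorithms. Section 5 derives the main identity and states the theorems, and section 6 gives the counterexample. The appendix contains the proofs. It also treats the other natural correction, which keeps the printed target.

## 2 Multiple Change-point Model

Fix data $y=y_{1:T}$ with $T\ge2$. Change-points $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=T$ are encoded by the path $x=x_{1:T}$, where $x_n=\max\{\tau_j:\tau_j<n\}$. This identifies the set $\mathcal T_T$ of configurations with the $2^{T-1}$ paths satisfying $x_1=0$ and $x_{n+1}\in\{x_n,n\}$.

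Given $\theta\in\Theta$, let $f_n^\theta$ be the prior transition probabilities of the path and $g_n^\theta$ the predictive likelihoods. Suppressing $\theta$ where convenient,

$$
p_\theta(x,y)=g_1(0)\prod_{n=1}^{T-1}G_n(x_n,x_{n+1}),\qquad G_n(a,b):=f_{n+1}(b|a)\,g_{n+1}(b).
$$

Here $G_n(a,b)=0$ unless $b\in\{a,n\}$. As in WAD, we assume throughout that, for every $\theta$, $g_1(0)>0$ and $G_n(a,b)>0$ for $b\in\{a,n\}$.

The posterior $p(\theta,x|y)=p(\theta)p_\theta(x,y)/p(y)$ is assumed proper. The $\sigma$-algebra on $\Theta$ is countably generated, all functions of $\theta$ are measurable, and the prior $p(\theta)$ and proposal $q(\cdot|\theta)$ are densities with respect to one $\sigma$-finite measure.

## 3 Computational Methods

### 3.1 SMC Forward Filtering

The filter computes probability vectors $W_n$ on $\{0,\dots,n-1\}$, with supports $\mathbb S_n$, and normalizing constants $\ell_n$. It starts from $W_1(0)=1$ and $\ell_1=g_1(0)$. Step $n=1,\dots,T-1$ is as follows.

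- For $a\in\mathbb S_n$ set $\rho_n(a)=1\wedge C_nW_n(a)$. Here $C_n=\infty$ if $|\mathbb S_n|\le N$, and otherwise $C_n$ solves $\sum_a\rho_n(a)=N$.
- Draw survival indicators $s_n\in\{0,1\}^n$, zero outside $\mathbb S_n$, by the resampling scheme of section 8.1. Denote their law by $r_n(\cdot|W_n)$.
- With the convention $0/0=0$, set

$$
\xi_n(a,b):=\begin{cases}s_n(a)/\rho_n(a)&\text{if } b=a,\\ 1&\text{otherwise,}\end{cases}
\qquad
\ell_{n+1}W_{n+1}(b):=\sum_{a\in\mathbb S_n}W_n(a)\,G_n(a,b)\,\xi_n(a,b).\tag{1}
$$

The cases $b<n$ and $b=n$ of (1) are the two weight updates in WAD, and the ratio $s_n/\rho_n$ is the correction of Horvitz and Thompson [1952]. The set $\mathbb S_{n+1}$ consists of the survivors and the new point $n$.

Given $\theta$, the outcome $s=(s_1,\dots,s_{T-1})$ determines all the weights. Its law and the likelihood estimate are

$$
\psi_\theta(s):=\prod_{n=1}^{T-1}r_n(s_n|W_n),\qquad \hat p_\theta(s):=\prod_{n=1}^T\ell_n>0 .
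$$

We consider only outcomes with $\psi_\theta(s)>0$. All densities below are zero at other values of $s$.

### 3.2 SMC Backward Sampling

Draw $x_T$ from $W_T$. Then, for $n=T-1,\dots,1$, draw $x_n$ with probability

$$
\frac{W_n(x_n)\,G_n(x_n,x_{n+1})\,\xi_n(x_n,x_{n+1})}{\ell_{n+1}W_{n+1}(x_{n+1})}.\tag{2}
$$

These probabilities sum to one by (1). If $x_{n+1}<n$, the draw is $x_n=x_{n+1}$. If $x_{n+1}=n$, it has probability proportional to $f_{n+1}(n|x_n)W_n(x_n)$. This is therefore the backward sampler of WAD, written one time step at a time. We denote the law of its output by $B_\theta(x|s)$.

## 4 Particle MCMC

### 4.1 Particle Marginal Metropolis–Hastings

The PMMH sampler starts by running the filter and the backward sampler at any $\theta(0)$ with $p(\theta(0))>0$. From $(\theta,x,s)$ it draws $\theta^*\sim q(\cdot|\theta)$ and runs both procedures at $\theta^*$ to obtain $(x^*,s^*)$. The proposal is accepted with probability

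$$
1\wedge\frac{p(\theta^*)\,\hat p_{\theta^*}(s^*)\,q(\theta|\theta^*)}{p(\theta)\,\hat p_\theta(s)\,q(\theta^*|\theta)}.\tag{3}
$$

The ideal marginal Metropolis–Hastings (MMH) sampler instead draws $x^*$ from $p_{\theta^*}(\cdot|y)$ and uses exact likelihoods in (3).

### 4.2 Particle Gibbs Sampler

To *protect* a point is to resample by the conditional scheme of section 8.1, which forces that point to survive. The *conditional filter* for a path $x$ is the filter of section 3.1 with $x_n$ protected at step $n$ whenever $x_{n+1}=x_n$. By induction $x_n\in\mathbb S_n$ for all $n$, so this is well defined. We denote the law of its outcome by $\psi_\theta(s|x)$.

A PG iteration from $(\theta,x)$ runs the conditional filter, replaces $x$ by a backward sample, and draws a new parameter from $p(\theta|x,y)$.

The pseudocode in WAD protects $x_n$ also when $x_{n+1}=n$. Our version is obtained by changing its test $\tau_{\kappa+1}<n-1$ to $\tau_{\kappa+1}\le n-1$.

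## 5 Validity of the Algorithms

### 5.1 SMC and Target Distributions

We need one fact about resampling, proved in section 8.1.

**Lemma 1.** *Each $a\in\mathbb S_n$ survives with probability $\rho_n(a)$. If $a$ is protected, then $s_n$ has law $r_n(s_n|W_n)\,s_n(a)/\rho_n(a)$.*

Let $L_\theta(x,s):=\prod_{n=1}^{T-1}\xi_n(x_n,x_{n+1})$. By Lemma 1, step $n$ of the conditional filter has law $r_n(s_n|W_n)\,\xi_n(x_n,x_{n+1})$. Multiplying over $n$ gives

$$
\psi_\theta(s|x)=\psi_\theta(s)\,L_\theta(x,s).\tag{4}
$$

Next multiply $W_T(x_T)$ by the probabilities (2). The weights cancel, leaving

$$
B_\theta(x|s)=\frac{p_\theta(x,y)\,L_\theta(x,s)}{\hat p_\theta(s)}.\tag{5}
$$

The cancellation assumes that $x_n\in\mathbb S_n$ for all $n$. If this first fails at time $n$, then $\xi_{n-1}(x_{n-1},x_n)=0$ and both sides of (5) vanish.

Define the extended target by

$$
\pi^N(\theta,x,s):=p(\theta,x|y)\,\psi_\theta(s)\,L_\theta(x,s)
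=p(\theta,x|y)\,\psi_\theta(s)\prod_{j=1}^{k+1}\ \prod_{n=\tau_{j-1}+1}^{\tau_j-1}\frac{s_n(\tau_{j-1})}{\rho_n(\tau_{j-1})}.\tag{6}
$$

This is equation (13) of WAD, except that their inner product runs to $\tau_j$ when $j\le k$. Substituting (4) and (5) in turn gives the main identity:

$$
\boxed{\ \pi^N(\theta,x,s)=p(\theta,x|y)\,\psi_\theta(s|x)=\frac{p(\theta)\,\hat p_\theta(s)}{p(y)}\,\psi_\theta(s)\,B_\theta(x|s).\ }\tag{7}
$$

The first form shows that $\pi^N$ is a probability density with marginal $p(\theta,x|y)$.

### 5.2 Convergence Results

Metropolis–Hastings chains are considered on the set where their target density is positive, and $\|\cdot\|_{tv}$ is the supremum over events. The assumption for the PMMH sampler is that of WAD.

**(A1)** The MMH sampler is irreducible and aperiodic.

**Theorem 1.** *Let $N\ge1$.*

1. *The PMMH sampler is the Metropolis–Hastings sampler with target $\pi^N$ in (6) and proposal $q(\theta^*|\theta)\,\psi_{\theta^*}(s^*)\,B_{\theta^*}(x^*|s^*)$.*
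2. *Under (A1), for every $\theta(0)$ with $p(\theta(0))>0$,*
$$\|\mathcal L(\theta(i),x(i))-p(\cdot|y)\|_{tv}\to0\quad\text{as } i\to\infty .$$

The proposal above is (14) of WAD. For the PG sampler, WAD take $N\ge2$ and assume, as (A2), that the ideal Gibbs sampler is irreducible and aperiodic. Neither condition is needed.

**Theorem 2.** *Let $N\ge1$, and consider the PG sampler of section 4.2.*

1. *An iteration draws successively from $\pi^N(s|\theta,x)$, $\pi^N(x|\theta,s)$ and $\pi^N(\theta|x)$. The triple $(\theta,x,s)$, recorded after each run of the conditional filter, is a Markov chain with invariant density $\pi^N$.*
2. *There is an $\varepsilon>0$ such that, for every starting point and every $i\ge1$,*
$$\|\mathcal L(\theta(i),x(i))-p(\cdot|y)\|_{tv}\le(1-\varepsilon)^{i-1}.$$

We specify when the triple is recorded because drawing a new $\theta$ leaves the previous $s$ out of date.

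## 6 Example

This example shows that a correction is necessary. It is not used in the proofs.

Let $\Theta$ be a single point, $T=4$, $N=2$ and $g_n\equiv1$, so that the posterior equals the prior and (A1) and (A2) hold. Take $f_{n+1}(n|a)=\lambda_{n-a}$ with $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,\frac12,\frac14)$.

No point is deleted before step 3, where $W_3=(\frac14,\frac14,\frac12)$ and $\rho_3=(\frac12,\frac12,1)$. Exactly one of the points $0$ and $1$ survives. Accordingly,

$$
\ell_4W_4=\tfrac1{16}(6,0,4,7)\qquad\text{or}\qquad \ell_4W_4=\tfrac1{16}(0,4,4,7).
$$

The PMMH sampler can propose and accept $x=(0,0,0,3)$ together with $s_3(0)=0$. The printed target vanishes at this state, so it is not invariant.

Now start the printed PG sampler from the posterior, under which $x_3\sim W_3$ and $x_4=3$ has probability $7/16$. That sampler always protects $x_3$, so the two outcomes above are equally likely. The new path therefore has $x_4=3$ with probability

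$$
\frac12\Big(\frac7{17}+\frac7{15}\Big)=\frac{112}{255}\ne\frac7{16}.
$$

The posterior is not invariant, and so cannot be the limit of this finite chain. With the corrected rule the two outcomes have probabilities $17/32$ and $15/32$, which gives $7/16$.

In this example, protecting $0$ also eliminates $1$. The irreducibility argument of WAD asserts that every point of positive weight can survive conditional resampling, so it fails even after the correction. The proof of Theorem 2 below does not use that assertion.

## 7 Discussion

The validity of both samplers rests on the fact that the same factor $L_\theta$ appears in the law of the conditional filter and in that of the backward sampler. Theorems 1 and 2 use resampling only through Lemma 1, so they extend to other schemes with that property. The constant $\varepsilon$ depends on the model, the data and $N$. It can be very small and is no guide to practical mixing times.

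The correction does not invalidate the algorithms used in the experiments of WAD. One experiment uses the PMMH sampler, which is unchanged. The other uses geometric segment lengths, for which the printed PG sampler does preserve the posterior (section 8.3).

## 8 Appendix

### 8.1 Resampling Algorithms

If $C_n=\infty$, every point of $\mathbb S_n$ survives. Otherwise the points with $C_nW_n(a)>1$ survive outright. The remaining points receive, in increasing order, consecutive half-open intervals $J_a$ of lengths $\rho_n(a)\le1$. These fill $[0,m)$ for an integer $m$. Draw $U$ uniformly on $[0,1)$, and let $a$ survive if $J_a$ meets $U+\mathbb Z$.

To protect a point that has an interval $J_a$, take $U$ to be the fractional part of a uniform draw from $J_a$. Protecting any other point changes nothing. Up to rescaling by $m$, these are the two resampling schemes of WAD.

**Proof of Lemma 1.** Points that survive outright have $\rho_n(a)=1$, and there is nothing to prove. For any other point, reduction modulo 1 is injective and length preserving on $J_a$. The point survives exactly when $U$ lies in the image of $J_a$, which has length $\rho_n(a)$. Protection makes $U$ uniform on this image, which is the same as conditioning on survival. ∎

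### 8.2 Proofs

We use the following standard result [Roberts and Rosenthal, 2004, Theorem 4]. Let $K$ be a Markov kernel on a countably generated space, with invariant probability $\mu$. It is *irreducible* if, for some non-zero $\sigma$-finite measure $\varphi$, every set of positive $\varphi$-measure can be reached from every state. It is *aperiodic* if there are no $d\ge2$ disjoint sets of positive $\mu$-measure that are *cyclic*, meaning that the chain moves from each to the next, modulo $d$, with probability one. If both properties hold, then $\|K^i(z,\cdot)-\mu\|_{tv}\to0$ for $\mu$-almost every $z$.

**Proof of Theorem 1.**

1. By (7), $\pi^N/(\psi_\theta B_\theta)=p(\theta)\hat p_\theta(s)/p(y)$. The Metropolis–Hastings ratio is therefore the ratio in (3).

2. For $z=(\theta,x,s)$ put $v(z)=\hat p_\theta(s)/p_\theta(y)>0$. The ratio in (3) is the MMH ratio multiplied by $v(z^*)/v(z)$. Summing $\psi_\theta(s)$ times (5) over $x$ and $s$, and using (4), shows that $v$ has mean one under $\psi_\theta B_\theta$. For each $\theta$ we can thus choose states $\theta^-$ and $\theta^+$ with parameter $\theta$, both of positive probability under $\psi_\theta B_\theta$, such that
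   $$v(\theta^-)\le1\le v(\theta^+).$$
   Taking the first suitable pair $(x,s)$ in a fixed finite list makes these choices measurable.

   Let $\tilde P$ be the PMMH kernel. Let $P$ be the kernel of the parameter in the MMH chain, which is itself a Markov chain and inherits (A1). Writing $A^+=\{\theta^+:\theta\in A\}$, we claim that
   $$P(\theta,A)>0\quad\Longrightarrow\quad\tilde P(\theta^+,A^+)>0.\tag{8}$$
   Below, "can" means "with positive probability". If MMH can accept a move into $A$, then PMMH, from any state with parameter $\theta$, can accept a move into $A^+$, because $v>0$. Otherwise $\theta\in A$ and MMH can reject. Then PMMH can reject at $\theta^+$, because a proposal $(\theta^*)^-$ has a ratio no larger than the MMH ratio. This proves (8), and by induction (8) holds for $P^i$ and $\tilde P^i$.

   MMH can accept at every $\theta$, since otherwise the states $(\theta,x)$, $x\in\mathcal T_T$, would all be absorbing, contrary to irreducibility. Hence PMMH can accept, from every state, a move to a state of the form $\theta^+$. Together with (8), this shows that if $P$ is irreducible for a measure $\varphi$, then $\tilde P$ is irreducible for the image of $\varphi$ under $\theta\mapsto\theta^+$.

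   Suppose that $D_1,\dots,D_d$ are cyclic for $\tilde P$. The sets $A_j=\{\theta:\theta^+\in D_j\}$ are disjoint, and they are cyclic for $P$ by (8) applied to their complements. They have positive posterior probability, since from $D_{j-1}$ PMMH can accept a move into $A_j^+$ and accepted parameters have a density. This contradicts (A1), so $\tilde P$ is aperiodic.

   The chain therefore converges to $\pi^N$ from almost every state. From an arbitrary state it waits an almost surely finite time and then jumps, with a law absolutely continuous with respect to $\pi^N$. Dominated convergence thus gives convergence from every state, as in Tierney [1994]. Taking the $(\theta,x)$-marginal completes the proof. ∎

**Proof of Theorem 2.**

1. The first form of (7) gives $\pi^N(s|\theta,x)=\psi_\theta(s|x)$ and $\pi^N(\theta|x)=p(\theta|x,y)$. The second gives $\pi^N(x|\theta,s)=B_\theta(x|s)$. These are the three draws. The parameter draw and the next conditional filter together sample $\pi^N(\theta,s|x)$. The recorded chain is thus the Gibbs sampler for $\pi^N$ with blocks $x$ and $(\theta,s)$.

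2. By part 1, $(x(i))_{i\ge1}$ is a Markov chain on the finite set $\mathcal T_T$ with invariant law $p(x|y)$. Let $M$ be its transition matrix, and let $x^\circ=(0,1,\dots,T-1)$ be the path with a change at every time. Since $L_\theta(x^\circ,s)=1$, equation (5) gives $B_\theta(x^\circ|s)>0$ for all $\theta$ and $s$. Hence
   $$\varepsilon:=\min_xM(x,x^\circ)>0.$$
   All rows of $M$ share mass $\varepsilon$ at $x^\circ$, so each step contracts total variation by the factor $1-\varepsilon$. Finally, for $i\ge1$ the parameter $\theta(i)$ is drawn from $p(\cdot|x(i),y)$. The pair $(\theta(i),x(i))$ is therefore exactly as far from $p(\theta,x|y)$ as $x(i)$ is from $p(x|y)$. ∎

### 8.3 The Alternative Correction

This subsection is not needed for Theorems 1 and 2. One may keep the printed target and protection rule, and change the weights instead. Put $\xi_n(a,b)=s_n(a)/\rho_n(a)$ for *every* $b$ in (1) and (2), and protect $x_n$ at every step. The new point then receives its weight from survivors only, and $p(\theta,x|y)\psi_\theta L_\theta$ is exactly (13) of WAD.

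**Proposition 1.** *For this version and this target, Theorem 1 and Theorem 2(1) hold. If $N\ge2$, the PG sampler converges to $p(\theta,x|y)$ in total variation from every starting point.*

**Proof.** The derivation of (4), (5) and (7) is unchanged, and so are the proofs of Theorem 1 and Theorem 2(1). It suffices to show that the finite chain $M$ is irreducible and has a positive diagonal.

Fix $\theta$. Say that an outcome *retains* $x$ if $s_n(x_n)=1$ for all $n<T$, and call two paths *neighbours* if some outcome retains both. By (4) and (5), the path update at $\theta$ can move from $x$ to $x'$ exactly when they are neighbours. Every path is its own neighbour.

Let $x\ne x^\circ$, and let $n$ be the last time at which $x_n\ne n-1$. Fix the first $n-1$ steps of an outcome retaining $x$. Each $a\in\mathbb S_n$ ends a partial path retained by these steps. Extend it by a change at every later time to obtain a path $x^a$, choosing $x^{x_n}=x$. The newest point can survive each later step, so $x^a$ and $x^b$ are neighbours if $n=T$ or if $a$ and $b$ can survive step $n$ together.

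Since $|\mathbb S_n|\le N+1$, step $n$ deletes at most one point. If $x_n$ and $n-1$ cannot survive together, the deleted point is always one of them. A third point, which exists because $N+1\ge3$, then always survives, and so can survive with either. In all cases $x$ is connected to $x^{n-1}$, which agrees with $x^\circ$ from time $n$ onwards. By induction, every path is connected to $x^\circ$.

The finitely many laws $p(\theta|x,y)$ have the same null sets. A set of paths closed under $M$ is therefore closed under the update at some fixed $\theta$, so it is empty or all of $\mathcal T_T$. ∎

Finally, suppose that segment lengths are geometric, so that $f_{n+1}(n|a)$ does not depend on $a$. Resampling replaces a total weight $m/C_n$ by $m$ weights equal to $1/C_n$, so $\sum_aW_n(a)s_n(a)/\rho_n(a)=1$. The two versions of (1) then coincide. By (7) for the present version, the printed conditional filter turns a posterior path into an outcome with law proportional to $\hat p_\theta\psi_\theta$. By (7) for the main version, the printed backward sampler turns this outcome into a posterior path. The printed PG sampler therefore preserves the posterior in this case.
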